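# Scaling Laws for In-Context Regression from One Difference Quotient

Claude

*Autonomous unpublished manuscript*

## Abstract

Bordelon, Letey and Pehlevan predicted a four-term power law in pretraining time, width, depth and context length for deep linear attention, and deduced a compute optimal shape from it. Their derivation uses a path integral, a two-point deterministic equivalent and a double contour integral. We give an elementary, non-asymptotic proof that needs none of these. Width and context length each insert one isotropic random matrix into the model, and one difference-quotient estimate removes either matrix. We prove each one-resource law for every source exponent $\beta$ at which it is true: all $\beta$ for time and depth, $\beta<1$ for width, and $\beta<2$ for context length. For $\beta<1$ we also prove the joint law and the optimal shape. The loss omits an exponentially rare set of unstable contexts, and we show that some such cutoff is necessary.

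## 1 Introduction

Empirical scaling laws describe how a transformer improves with size and training (Kaplan et al., 2020; Hoffmann et al., 2022), but they usually merge width and depth into one parameter count. Bordelon, Letey and Pehlevan (2025), henceforth BLP, separated the two in a model of in-context learning (ICL). For data with capacity exponent $\nu$ and source exponent $\beta$, their main result (their Result 8) is

$$\mathcal L(t,N,L,P)\approx c_t\,t^{-\frac{\beta}{2+\beta}}+c_N N^{-\nu\beta}+c_L L^{-\beta}+c_P P^{-\nu\beta}.\tag{1}$$

Here $t$ is pretraining time, $N$ is width, $L$ is depth and $P$ is context length. They interpret (1) as four limits, in each of which three resources become infinite. They conclude that $L\propto N^\nu$ is optimal at fixed compute $tP^2N^2L$. Their route is to compute exact asymptotics by dynamical mean field theory and then approximate the answer.

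> **Q1: Do the exponents require exact asymptotics?**
> Can (1) be proved directly, without averaging a product of resolvents?

Four separate limits do not determine an optimal shape, because they say nothing about growing the resources together. This raises a second question.

> **Q2: When does the law hold jointly?**
> For which data are the two sides of (1) comparable, uniformly in all four resources?

### 1.1 Contributions

1. We prove one perturbation bound and apply it twice, once for width and once for context. It controls the loss and its derivative together, so gradient flow cannot stall early.
2. We prove matching lower bounds. This yields the four limits in (1) and, for $\beta<1$, the joint law and the shape $L\asymp N^\nu$.
3. We show that our restrictions cannot be removed. The width law in (1) is false for $\beta\ge1$, and the context law is false for $\beta\ge2$. If unstable contexts are kept in the average, the context law is false for every $\beta$.

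Beyond linear algebra and elementary probability, we use only the mean of an inverse Wishart matrix and a standard norm bound for Gaussian sample covariances.

### 1.2 Related Works

**Scaling Laws from Mean Field Theory.** The model and the exponents are due to BLP. Their method builds on Bordelon et al. (2024) and Atanasov et al. (2025), and gives finer predictions than we attempt here. We know of no earlier rigorous proof of (1).

**Rigorous Laws for Sketched Regression.** The closest proofs are those of Lin et al. (2024, 2025) for gradient methods on Gaussian-sketched features, with matching bounds when $\beta<1$ in our notation. They also use covariance comparison and symmetry in expectation. Their step sizes are prescribed, whereas here the step size is learned, so the slope of the loss must be controlled too. Gatmiry et al. (2024) analyze gradient flow for looped linear attention with a fixed covariance. Saturation in $\beta$ is familiar from random feature and kernel regression (Paquette et al., 2024; Long et al., 2024).

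**Tools We Borrow.** Comparing regularized covariances through an effective dimension is standard (Caponnetto and De Vito, 2007; Bauer et al., 2007). So is perturbing matrix functions through difference quotients (Birman and Solomyak, 2003). Passing from Gaussian to Haar matrices by Jensen's inequality follows Tropp (2012). The leave-one-out calculation in Appendix C is of the kind used by Bartlett et al. (2020) and Dereziński et al. (2020).

## 2 Data, Architecture and Reduced Loss

### 2.1 Randomly Rotated Power-Law Data

Fix sequences $1=\lambda_1\ge\lambda_2\ge\cdots$ and $\omega_k\ge0$, and put $s_k=\lambda_k\omega_k$. The capacity and source conditions are

$$\lambda_k\asymp k^{-\nu},\qquad \sum_{j\ge k}s_j\asymp k^{-\nu\beta},\qquad \nu>1,\quad\beta>0.\tag{2}$$

The condition $\nu>1$ keeps the total input variance bounded as the dimension $D$ grows. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_D)$. Each context independently draws a Haar rotation $O$, vectors $x_1,\dots,x_P\sim\mathcal N(0,\Lambda)$, and a task $w$ with $\mathbb E w_k^2=\omega_k$. Its inputs are $Ox_\mu$ and its labels are $w\cdot x_\mu$.

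### 2.2 Reduced Linear Attention Model

As in BLP's derivation, width enters through a frozen $N\times D$ matrix $A$ with orthonormal rows. The model sees the features $\sqrt{D/N}\,AOx_\mu$. With attention matrix $\gamma I_N$, its $L$ layers perform $L$ steps of gradient descent of size $\gamma/L$. Write

$$Q=\tfrac DN\,O^\top A^\top AO,\qquad \hat\Sigma=\tfrac1P\sum_\mu x_\mu x_\mu^\top .$$

The loss and the pretraining dynamics are

$$\mathcal L(\gamma)=\mathbb E\,1_{\mathcal K}\Big|\Lambda^{1/2}\big(I-\tfrac\gamma L Q\hat\Sigma\big)^Lw\Big|^2,\qquad \dot\gamma=-\mathcal L'(\gamma),\quad\gamma(0)=0,\tag{3}$$

and $\mathcal L(t,N,L,P)=\mathcal L(\gamma(t))$. The factor $D/N$ makes $\mathbb EQ=I$ and only fixes the units of $\gamma$ and $t$. Training a full attention matrix from zero gives the same flow up to the unit of time. Indeed, the loss is invariant under orthogonal conjugation of that matrix, so its gradient at a multiple of $I_N$ is a multiple of $I_N$.

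The event $\mathcal K$ is that the empirical covariance of the features has norm at most $\kappa$, for any fixed $\kappa\ge5$. Its complement has probability at most $2e^{-c\min(N,P)}$ (Appendix A.2). BLP's deterministic equivalent takes $N,P,D\to\infty$ at fixed depth and does not see such rare contexts. Result 6 shows that (1) fails if they are retained.

**Conventions.** Let $n=\min(N,P)$. We always assume $N\le D$, $t\ge1$ and $L,N,P\ge n_0$, where $n_0$ is a large constant chosen after all others. Constants depend only on the sequences in (2) and on $\kappa$. Traces are unnormalized, $B+r$ means $B+rI$, and sums over $k$ now stop at $D$.

### 2.3 Whitened Form

Write $\hat\Sigma=\Lambda^{1/2}W\Lambda^{1/2}$ and set

$$T=\Lambda^{1/2}Q\Lambda^{1/2},\qquad H=T^{1/2}WT^{1/2},\qquad f(x)=(1-\gamma x/L)^L,\qquad a=(\sqrt{s_k})_{k\le D}.$$

Then $\mathcal K=\{\|H\|\le\kappa\}$, and the vector in (3) is $f(TW)\Lambda^{1/2}w$. Conjugating $Q$ and $W$ by a diagonal sign matrix preserves their joint law and $\mathcal K$. Hence $\mathbb E1_{\mathcal K}f(TW)^\top f(TW)$ is diagonal, and

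$$\mathcal L(\gamma)=\sum_k s_k\,\mathbb E1_{\mathcal K}|f(TW)e_k|^2=\mathbb E1_{\mathcal K}|f(TW)a|^2.\tag{4}$$

This is a nonnegative polynomial in $\gamma$, so the flow exists for all time.

By (2), $\sum_{\lambda_k\le x}s_k\lesssim x^\beta$ for all $x>0$. Subtracting two tail sums gives a constant $\epsilon\in(0,1)$ with

$$\sum_{\epsilon x<\lambda_k\le x}s_k\asymp x^\beta\qquad(\lambda_D/\epsilon\le x\le1).\tag{5}$$

Summing over the windows $x=\epsilon^{-i}r$ shows that, for $\lambda_D/\epsilon\le r\le1$,

$$\Phi_q(r):=\sum_k s_k\Big(\frac r{r+\lambda_k}\Big)^q\asymp\begin{cases}r^\beta,&\beta<q,\\ r^q\log(e/r),&\beta=q,\\ r^q,&\beta>q.\end{cases}\tag{6}$$

## 3 Loss Landscape of the Reduced Model

### 3.1 Removing One Random Factor

Let $Z$ be an $m\times D$ standard Gaussian matrix. A *sketch of size $m$* is either $Z^\top Z/m$ or, when $m\le D$, the projector onto the row space of $Z$ multiplied by $D/m$. Thus $W$ and $Q$ are independent sketches of sizes $P$ and $N$.

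The main idea is that, for an eigenvector $u$ of $B$ with eigenvalue $b$,

$$\big(F(\hat B)-F(B)\big)u=h(\hat B)(\hat B-B)u,\qquad h(x)=\frac{F(x)-F(b)}{x-b}.$$

The last factor is linear in the noise, so its variance is immediate. Reflection symmetry removes all cross terms between eigenvectors.

> **Result 1: Cost of One Sketch**
>
> Let $B\succeq0$ be deterministic, with ordered eigenvalues $b_j\le Mj^{-\nu}$. Let $S$ be a sketch of size $m$ and $\hat B=B^{1/2}SB^{1/2}$. There are $K,c,m_0>0$ such that, for $m\ge m_0$ and $\rho=Km^{-\nu}$, the event
> $$\mathcal G=\{\tfrac12(B+\rho)\preceq\hat B+\rho\preceq2(B+\rho)\}$$
> has probability at least $1-e^{-cm}$.
>
> Let $r\ge\rho$. Let $F$ be rational with no pole in $[0,\infty)$, and suppose $|F'(x)|\le r/(r+x)^2$ on $[0,2\|B\|+\rho]$. Then, for every deterministic $v$,
> $$\mathbb E1_{\mathcal G}|(F(\hat B)-F(B))v|^2\lesssim\frac{r^{-1/\nu}}m\;v^\top r(r+B)^{-1}v,\tag{7}$$
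> $$\mathbb E1_{\mathcal G}|(F(BS)-F(B))v|^2\lesssim\frac{r^{-1/\nu}}m\;|r(r+B)^{-1}v|^2.\tag{8}$$
> All constants here depend only on $M$ and $\nu$.

The proof is in Appendix A. We use (8) to replace $TW$ by $T$, and (7) to replace $T$ by $\Lambda$. Doing this for both $f$ and $\partial_\gamma f$ gives the landscape (Appendix B).

> **Result 2: Loss and Slope Before the First Bottleneck**
>
> For $q=1,2$, let $\theta_q=\nu$ if $\beta<q$ and $\theta_q=1/(1+\beta)$ otherwise. There is a constant $\delta>0$ such that, with $\gamma_*=\delta\min(L,N^{\theta_1},P^{\theta_2})$,
> $$\mathcal L(\gamma)\asymp(1+\gamma)^{-\beta},\qquad-\mathcal L'(\gamma)\asymp(1+\gamma)^{-\beta-1}\qquad(0\le\gamma\le\gamma_*).$$

### 3.2 Width, Context and Depth Bottlenecks

The predictor lies in a random subspace of dimension at most $n$, which bounds the loss from below (Appendix C).

> **Result 3: Width and Context Floors**
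>
> Suppose $D\ge n_0n$. There is a constant $C_1\ge1$ such that, for every $\gamma$,
> $$\mathcal L(\gamma)\gtrsim\Phi_1(N^{-\nu})\ \text{ if }N\le C_1P,\qquad\mathcal L(\gamma)\gtrsim\Phi_2(P^{-\nu})\ \text{ if }N>C_1P.$$
> In particular, $\mathcal L(\gamma)\gtrsim n^{-\nu\beta}$.

Instability confines the flow to $\gamma\lesssim L$, where modes with $\lambda_k\ll1/L$ remain unlearned (Appendix D).

> **Result 4: Depth Floor**
>
> There is a constant $\delta'>0$ such that, if $L\le\delta'n^\nu$, then $\mathcal L(\gamma(t))\gtrsim L^{-\beta}$ at all times.

## 4 Compute Optimal Neural Scaling Laws

Integrating the slope in Result 2 and adding the floors proves the main theorem (Appendix E.1).

> **Result 5: The Scaling Law and the Optimal Shape**
>
> **(a) One resource at a time.** Let $D$ and three of the resources tend to infinity, jointly or in any order compatible with $N\le D$. The lower and upper limits of $\mathcal L(t,N,L,P)$ have the following order.
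>
> | Remaining resource | Order of the loss | Range |
> |---|---|---|
> | time | $t^{-\beta/(2+\beta)}$ | all $\beta>0$ |
> | depth | $L^{-\beta}$ | all $\beta>0$ |
> | width | $N^{-\nu\beta}$ | $\beta<1$ |
> | context | $P^{-\nu\beta}$ | $\beta<2$ |
>
> **(b) The ranges are exact.** The width limit is $\gtrsim N^{-\nu}\log N$ if $\beta=1$, and $\gtrsim N^{-\nu}$ if $\beta>1$. The context limit is $\gtrsim P^{-2\nu}\log P$ if $\beta=2$, and $\gtrsim P^{-2\nu}$ if $\beta>2$.
>
> **(c) Joint law.** If $\beta<1$ and $D\ge n_0\min(N,P)$, then, uniformly,
> $$\mathcal L(t,N,L,P)\asymp t^{-\frac\beta{2+\beta}}+N^{-\nu\beta}+L^{-\beta}+P^{-\nu\beta}.$$
>
> **(d) Optimal shape.** In the setting of (c), fix a large budget $\mathsf C=tP^2N^2L$, with $D$ sufficiently large. The least loss is $\asymp\mathsf C^{-\beta/(3+\beta+4/\nu)}$. An allocation attains this order exactly when
> $$L\asymp N^\nu\asymp P^\nu\asymp t^{1/(2+\beta)}.$$

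The saturation in (b) is already present in the sums in BLP's width and context calculations. Those sums are $\Phi_1(N^{-\nu})$ and $\Phi_2(P^{-\nu})$, which equal the stated powers in order only when $\beta<1$ and $\beta<2$, respectively.

Finally, we justify the cutoff in (3) (Appendix E.2).

> **Result 6: Rare Contexts Must Be Excluded**
>
> Delete $1_{\mathcal K}$ from (3). If $N=D\ge n_0P$ and $L$ is even, the loss along the resulting flow is $\gtrsim P^{-\beta}$ at all times. Since $\nu>1$, the context law $P^{-\nu\beta}$ then fails for every $\beta$.

## 5 Discussion

**Conclusion.** The exponents in (1) can be proved without solving the random matrix problem. Until the first bottleneck, the loss and its slope are close to those of population gradient descent. After it, rank and stability allow only a constant-factor improvement when $\beta<1$.

**Limitations and Future Directions.** We prove orders of magnitude, which is what BLP's scaling law asserts. We do not prove their exact deterministic equivalent. In the ranges where their width or context law is false, we give only lower bounds for that resource. Their argument for the optimal shape rests on the width law, so it does not apply for $\beta\ge1$, and we leave the optimal shape there open.

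# Appendix

## A One Random Factor

### A.1 Proof of Result 1

**Haar Versus Gaussian.** By rotation invariance, the conditional mean of $Z^\top Z/m$ given the row space of $Z$ is the projector sketch. By Jensen's inequality, an upper bound on the mean of a convex function of the Gaussian sketch therefore holds for both kinds. In particular, for a unit vector $u$, the Gaussian covariance $(I+uu^\top)/m$ gives

$$\mathbb E\,(S-I)uu^\top(S-I)\preceq 2I/m.\tag{9}$$

Also, for every $r>0$,

$$d(r):=\operatorname{tr}B(B+r)^{-1}\le\sum_j\min(1,Mj^{-\nu}/r)\lesssim r^{-1/\nu}.$$

**Probability of $\mathcal G$.** We use Corollary 2 of Koltchinskii and Lounici (2017, arXiv numbering) in the following form. Take $m$ independent centered Gaussian vectors whose covariance has norm at most $1$ and trace $d$. For $z\ge1$, with probability at least $1-e^{-z}$, their sample covariance differs from its mean in operator norm by at most $C\psi((d+z)/m)$. Here $\psi(x)=\sqrt x+x$ and $C$ is absolute.

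Apply this to the covariance $B(B+\rho)^{-1}$ and integrate the tail. For $X=(B+\rho)^{-1/2}(\hat B-B)(B+\rho)^{-1/2}$ and $p\ge1$, we get

$$(\mathbb E\|X\|^p)^{1/p}\le C'\psi\big((d(\rho)+p)/m\big),$$

for both kinds of sketch. Take $p=cm$ with $c$ small, and take $K$ large enough that $d(\rho)\le cm$. The right side is then at most $1/(2e)$. Markov's inequality gives $\|X\|\le1/2$ with probability at least $1-e^{-cm}$, and this implies $\mathcal G$.

**Reduction to an Eigenvector.** Let $R$ change the sign of one vector in an orthonormal eigenbasis of $B$. The map $S\mapsto RSR$ preserves the law of $S$ and the event $\mathcal G$, and it conjugates $\hat B$ and $BS$ by $R$. So both sides of (7) and (8) are diagonal quadratic forms in that basis. It suffices to take $v=u$, where $|u|=1$ and $Bu=bu$.

**The Difference Quotient.** Put $h(x)=(F(x)-F(b))/(x-b)$. On $\mathcal G$, the spectrum of $\hat B$ lies in $[0,2\|B\|+\rho]$. Integrating the bound on $F'$ shows that, on this interval,

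$$|h(x)|\le\frac r{(r+x)(r+b)}.$$

Let $\xi=B^{1/2}(S-I)u$. Then $(\hat B-b)u=\sqrt b\,\xi$ and $(BS-b)u=B^{1/2}\xi$. Since $h(BS)B^{1/2}=B^{1/2}h(\hat B)$,

$$(F(\hat B)-F(B))u=\sqrt b\;h(\hat B)\xi,\qquad(F(BS)-F(B))u=B^{1/2}h(\hat B)\xi.\tag{10}$$

On $\mathcal G$ we have $B+r\preceq2(\hat B+r)$, because $r\ge\rho$. Using this twice,

$$|(B+r)^{1/2}h(\hat B)\xi|^2\le\frac{2r^2}{(r+b)^2}\,\xi^\top(\hat B+r)^{-1}\xi\le\frac{4r^2}{(r+b)^2}\,\xi^\top(B+r)^{-1}\xi.$$

By (9), $\mathbb E\,\xi^\top(B+r)^{-1}\xi\le2d(r)/m$. Now (8) follows from (10) and $B\preceq B+r$. Likewise, (7) follows from $r\preceq B+r$ and $br/(r+b)^2\le r/(r+b)$. ∎

### A.2 Typical Contexts

Apply Result 1 to $(B,S)=(\Lambda,Q)$, and call its threshold and event $\rho_N$ and $\mathcal G_1$. On $\mathcal G_1$, the ordered eigenvalues of $T$ satisfy $\tau_j\le2\lambda_j+\rho_N\lesssim j^{-\nu}$ for $j\le N$. They vanish for $j>N$.

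Thus, conditionally on any such $T$, Result 1 applies to $(B,S)=(T,W)$ with uniform constants. Call its threshold and event $\rho_P$ and $\mathcal G_2$, and let $\mathcal E=\mathcal G_1\cap\mathcal G_2$. On $\mathcal E$,

$$\|H\|\le2\|T\|+\rho_P\le4+2\rho_N+\rho_P\le5.$$

Hence $\mathcal E\subset\mathcal K$ and $\mathbb P(\mathcal E^c)\le2e^{-cn}$.

We also need that

$$\operatorname{tr}T\ \text{ and }\ |T^{1/2}Wa|\ \text{ have uniformly bounded moments of each order.}\tag{11}$$

Indeed, $\operatorname{tr}T=\sum_k\lambda_kQ_{kk}$, the $\lambda_k$ are summable, and Jensen's inequality bounds the moments of $Q_{kk}$ by those of $\chi_1^2$. Given $T$, the vector $T^{1/2}Wa$ is an average of vectors $(z\cdot a)T^{1/2}z$ with $z$ standard Gaussian. Each has $L^p$ norm at most $C_p|a|(\operatorname{tr}T)^{1/2}$.

## B Loss and Slope: Proof of Result 2

Take $\delta\le1/\kappa$, and take $n_0$ large enough that $\gamma_*\ge1$. For $0\le\gamma\le\gamma_*$, put

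$$r=\frac1{1+\gamma},\qquad F_1=f,\qquad F_2=r^{-1}\partial_\gamma f=-\frac xr\Big(1-\frac{\gamma x}L\Big)^{L-1}.$$

Since $\theta_q\le\nu$, we have $r\ge n^{-\nu}/(2\delta)$. For small $\delta$, this exceeds $\rho_N$, $\rho_P$, $n^{-\nu}$ and $\lambda_D/\epsilon$. The implied constants below do not depend on $\delta$.

Let $F$ be $F_1$ or $F_2$. For $x\in[0,\kappa]$ we have $\gamma x\le L$, and we may assume $L\ge4$. Therefore

$$|F(x)|\le(1+x/r)e^{-\gamma x/2},\qquad|F'(x)|\le r^{-1}(1+\gamma x)e^{-\gamma x/2}\lesssim\frac r{(r+x)^2}.\tag{12}$$

So Result 1 applies to a constant multiple of $F$.

**Population Values.** By (12), $F(x)^2\lesssim(1+x/r)^{-\beta-1}$ on $[0,1]$. Then (6) gives $|F(\Lambda)a|^2\lesssim r^\beta$. The functions $F_1^2$ and $-F_1F_2$ are nonnegative on $[0,1]$ and at least $\epsilon/16$ on $(\epsilon r,r]$. With (5), this yields

$$|F_1(\Lambda)a|^2\asymp r^\beta,\qquad-F_1(\Lambda)a\cdot F_2(\Lambda)a\asymp r^\beta.\tag{13}$$

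**Removing Both Sketches.** By (7),

$$\mathbb E1_{\mathcal G_1}|(F(T)-F(\Lambda))a|^2\lesssim r^{-1/\nu}\Phi_1(r)/N.$$

The same bound holds for the function $r/(r+x)$, so

$$\mathbb E1_{\mathcal G_1}|r(r+T)^{-1}a|^2\lesssim\Phi_2(r)+r^{-1/\nu}\Phi_1(r)/N.$$

Apply (8) conditionally on $T$, and use $r^{-1/\nu}\lesssim P$. The triangle inequality gives

$$\mathbb E1_{\mathcal E}|(F(TW)-F(\Lambda))a|^2\lesssim r^{-1/\nu}\Big(\frac{\Phi_1(r)}N+\frac{\Phi_2(r)}P\Big)\lesssim\delta^{1/\nu}r^\beta.\tag{14}$$

To check the last step, let $(q,m)$ be $(1,N)$ or $(2,P)$. If $\beta<q$, then $\Phi_q(r)\asymp r^\beta$ and $r^{-1/\nu}/m\le(2\delta)^{1/\nu}$. Otherwise, $\Phi_q(r)\lesssim1$ and $r^{-1/\nu}/m\le r^{-1}/m\le(2\delta)^{1+\beta}r^\beta$.

**Atypical Contexts.** With $h(x)=(F(x)-F(0))/x$,

$$F(TW)a=F(0)a+T^{1/2}h(H)T^{1/2}Wa.$$

On $\mathcal K$, (12) gives $\|h(H)\|\lesssim1/r$. By (11) and Cauchy–Schwarz,

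$$\mathbb E1_{\mathcal E^c}|1_{\mathcal K}F(TW)a-F(\Lambda)a|^2\lesssim r^{-2}e^{-cn/2}.$$

Since $r\ge n^{-\nu}$, this is at most $\delta r^\beta$ once $n_0$ is large. Together with (14), it gives

$$\mathbb E|1_{\mathcal K}F(TW)a-F(\Lambda)a|^2\lesssim\delta^{1/\nu}r^\beta.$$

**Conclusion.** By (4),

$$\mathcal L=\mathbb E1_{\mathcal K}|F_1(TW)a|^2,\qquad-\frac{\mathcal L'}{2r}=-\mathbb E1_{\mathcal K}F_1(TW)a\cdot F_2(TW)a.$$

By Cauchy–Schwarz, these differ from the two quantities in (13) by $O(\delta^{1/(2\nu)}r^\beta)$. Taking $\delta$ small finishes the proof. ∎

## C Width and Context Floors: Proof of Result 3

**Distance to a Gaussian Subspace.** Let $\Pi$ project onto the span of $m$ independent $\mathcal N(0,B)$ vectors. Let $B$ have eigenpairs $(b_j,u_j)$ in decreasing order, with $b_{2m+2}>0$. We claim that, for any event $\mathcal A$,

$$\mathbb E1_{\mathcal A}\,u_k^\top(I-\Pi)u_k\ge\frac{\mathbb P(\mathcal A)^2}{1+b_k/b_{2m+2}}.\tag{15}$$

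In the eigenbasis, the matrix formed by the $m$ vectors has rows $\sqrt{b_j}\,g_j^\top$, with independent $g_j\sim\mathcal N(0,I_m)$. The Sherman–Morrison formula gives

$$u_k^\top(I-\Pi)u_k=\frac1{1+b_k\zeta},\qquad\zeta=g_k^\top\Big(\sum_{j\ne k}b_jg_jg_j^\top\Big)^{-1}g_k.$$

Keep only $2m+1$ indices $j\le2m+2$ in the sum. The inverse of a standard $m\times m$ Wishart matrix with $2m+1$ degrees of freedom has mean $I/m$. Hence $\mathbb E\zeta\le1/b_{2m+2}$. Now (15) follows from Cauchy–Schwarz:

$$\mathbb P(\mathcal A)^2\le\mathbb E\Big[\frac{1_{\mathcal A}}{1+b_k\zeta}\Big]\,\mathbb E[1+b_k\zeta].$$

Choose $C_1\ge1$ so that $N>C_1P$ implies $\lambda_{2P+2}\ge2\rho_N$. In the two cases below, the relevant size $m$ ($N$ or $P$) is at most $C_1n\le C_1D/n_0$. Thus $2m+2\le D$, and (6) applies at $r=m^{-\nu}$.

**Width: $N\le C_1P$.** The vector $f(TW)e_k-e_k$ lies in the range of $T$. This range is spanned by $N$ independent $\mathcal N(0,\Lambda)$ vectors. With $\Pi$ its projector, $|f(TW)e_k|^2\ge1-\Pi_{kk}$. Then (4) and (15) give

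$$\mathcal L\ge\mathbb P(\mathcal K)^2\,\Phi_1(\lambda_{2N+2})\gtrsim\Phi_1(N^{-\nu}).$$

**Context: $N>C_1P$.** Condition on $T$ in $\mathcal G_1$, so that $\mathbb P(\mathcal K\mid T)\ge1/2$. Let $\tau=\tau_{2P+2}$. By the definition of $\mathcal G_1$,

$$\tau\ge\tfrac12(\lambda_{2P+2}-\rho_N)\ge\tfrac14\lambda_{2P+2},\qquad T_{kk}\le2\lambda_k+\rho_N\le2\lambda_k+2\tau.$$

The vector $f(TW)e_k-e_k$ also lies in the range of $TW$. This range is spanned by $P$ independent $\mathcal N(0,T^2)$ vectors, and we now let $\Pi$ be its projector. By the reflection argument of Appendix A.1, $\mathbb E[1_{\mathcal K}(I-\Pi)\mid T]$ is diagonal in an eigenbasis of $T$. So (15) gives

$$\mathbb E[1_{\mathcal K}(I-\Pi)\mid T]\succeq\tfrac14(I+T^2/\tau^2)^{-1}\succeq\tfrac14(I+T/\tau)^{-2}.$$

By Jensen's inequality, the $(k,k)$ entry of the right side is at least

$$\tfrac14(1+T_{kk}/\tau)^{-2}\gtrsim(1+\lambda_k/\lambda_{2P+2})^{-2}.$$

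Multiply by $s_k$, sum over $k$, and average over $\mathcal G_1$. This gives $\mathcal L\gtrsim\Phi_2(P^{-\nu})$.

In both cases, (6) gives $\mathcal L\gtrsim n^{-\nu\beta}$. ∎

## D Depth Floor: Proof of Result 4

**A Bound Valid Beyond Stability.** Work on $\mathcal E$, with $0<\gamma\le1/(2\rho_P)$. For a vector $u$, write

$$f(TW)u=u-T^{1/2}y,\qquad y=g(H)T^{1/2}Wu,\qquad g(x)=\frac{1-f(x)}x.$$

Let $\mu$ be the spectral measure of $W^{1/2}TW^{1/2}$ at the vector $W^{1/2}u$. Then

$$|y|^2=\int xg^2\,d\mu,\qquad|T^{1/2}Wu|^2=\int x\,d\mu,\qquad J:=u^\top Wu+y^\top Hy=\int\big(1+(1-f)^2\big)\,d\mu.$$

For $x\ge0$, both $xg(x)^2/\gamma$ and $\gamma x/(3L)$ are at most $1+(1-f(x))^2$:

- For the first, if $\gamma x\le1$ use $0\le1-f\le\gamma x$. Otherwise use $1/(\gamma x)\le1$.
- For the second, only $z=\gamma x/L\ge3$ needs checking. There $|1-f|\ge(z-1)^2-1\ge z$.

Integrating these bounds gives the first two inequalities in

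$$|y|^2\le\gamma J,\qquad\frac\gamma L|T^{1/2}Wu|^2\le3J,\qquad J\le2u^\top Wu+4|T^{1/2}y|^2.\tag{16}$$

For the third, $H\preceq2T+\rho_P$ gives $y^\top Hy\le2|T^{1/2}y|^2+\rho_P\gamma J$, and $\rho_P\gamma\le1/2$.

**The Flow Stays Below $\eta L$.** Take $u=a$. By Jensen's inequality, $\mathbb E|T^{1/2}Wa|^2\ge a^\top\Lambda a\gtrsim1$. By (11), restricting this expectation to $\mathcal E$ leaves at least $\frac12a^\top\Lambda a$. Also $|T^{1/2}y|^2\le2|a|^2+2|f(TW)a|^2$. Taking expectations in (16) gives

$$\frac\gamma{6L}\,a^\top\Lambda a\le10|a|^2+8\mathcal L(\gamma).$$

Along the flow, $\mathcal L\le\mathcal L(0)\le|a|^2$. Choose a constant $\eta>108|a|^2/(a^\top\Lambda a)$, uniformly in $D$. Then choose $\delta'$ so small that $L\le\delta'n^\nu$ implies

$$\eta L\le\frac1{2\rho_P},\qquad\frac1{400\eta L}\ge\frac{\lambda_D}\epsilon.$$

The flow can never reach $\gamma=\eta L$. It is increasing because $\mathcal L'(0)<0$, so it stays in $[0,\eta L)$.

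**Weak Modes Are Not Learned.** Let $0<\gamma\le\eta L$ and $\lambda_k\le1/(400\eta L)$, and take $u=e_k$. By Markov's inequality, the event

$$\mathcal E\cap\{W_{kk}\le4\}\cap\{T_{kk}\le4\lambda_k\}$$

has probability at least $1/4$. On this event there are two cases.

- If $|T^{1/2}y|>2$, then $|f(TW)e_k|\ge1$.
- Otherwise (16) gives $J\le24$. Hence $(e_k\cdot T^{1/2}y)^2\le T_{kk}|y|^2\le96\gamma\lambda_k<1/4$, and $|f(TW)e_k|\ge1/2$.

Each such mode therefore contributes at least $s_k/16$ to (4). By (5), their total is $\gtrsim L^{-\beta}$. ∎

## E Scaling Law Theory

### E.1 Proof of Result 5

**Integrating the Flow.** While $\gamma\le\gamma_*$, Result 2 gives $\frac d{dt}(1+\gamma)^{2+\beta}\asymp1$. So the flow reaches $\gamma_*$ at a time $t_*\asymp\gamma_*^{2+\beta}$, and

$$\mathcal L\asymp t^{-\beta/(2+\beta)}\qquad(1\le t\le t_*).\tag{17}$$

The loss never increases, so afterwards it is $\lesssim\gamma_*^{-\beta}$. At all times, then,

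$$\mathcal L\lesssim t^{-\beta/(2+\beta)}+L^{-\beta}+N^{-\theta_1\beta}+P^{-\theta_2\beta}.\tag{18}$$

**Parts (a) and (b).** If $L,N,P\to\infty$, then $t_*\to\infty$, and (17) is the time law. For the other three laws, (18) gives the upper bounds. Result 4 gives the lower bound for depth. Result 3 and (6) give the lower bounds for width and context, including those in (b). All these estimates are uniform, so the order of limits is irrelevant.

**Part (c).** Here $\gamma_*\asymp\min(L,n^\nu)$, and (18) is the upper bound. For $t\le t_*$, the time term dominates the sum, so (17) is the lower bound. For $t>t_*$, the sum is $\asymp\max(L^{-\beta},n^{-\nu\beta})$. Use Result 4 if $L\le\delta'n^\nu$, and Result 3 otherwise.

**Part (d).** Let $\sigma$ be the least of $t^{1/(2+\beta)}$, $L$, $N^\nu$ and $P^\nu$. By (c), $\mathcal L\asymp\sigma^{-\beta}$. Moreover,

$$\frac{\mathsf C}{\sigma^{3+\beta+4/\nu}}=\Big(\frac{t^{1/(2+\beta)}}\sigma\Big)^{2+\beta}\,\frac L\sigma\,\Big(\frac{N^\nu}\sigma\Big)^{2/\nu}\Big(\frac{P^\nu}\sigma\Big)^{2/\nu}.$$

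Each of the four ratios is at least $1$. Hence $\sigma\le\mathsf C^{1/(3+\beta+4/\nu)}$, and this order is attained exactly when all four ratios are bounded. ∎

### E.2 Proof of Result 6

Here $Q=I$, so $f(TW)=\Lambda^{1/2}f(\hat\Sigma)\Lambda^{-1/2}$ has the same diagonal as $f(\hat\Sigma)$. For even $L$, the function $f$ is convex and nonnegative. By Jensen's inequality, the loss without cutoff satisfies

$$\mathcal L_{\rm all}(\gamma)\ge\sum_ks_k\big(\mathbb Ef(\hat\Sigma_{kk})\big)^2,\qquad\hat\Sigma_{kk}\sim\lambda_k\chi_P^2/P.$$

Fix $j$ with $s_j>0$. For $L\ge2$ we have $\mathbb P(\chi_P^2\ge L)\ge\mathbb P(\chi_1^2\ge L)\ge e^{-2L}$. At $\gamma=C_2P$, with $C_2\lambda_j>1$, this gives

$$\mathbb Ef(\hat\Sigma_{jj})\ge\big(e^{-2}(C_2\lambda_j-1)\big)^L.$$

For a large constant $C_2$, it follows that $\mathcal L_{\rm all}(C_2P)>\mathcal L_{\rm all}(0)$. Since $\mathcal L_{\rm all}'(0)=-2a^\top\Lambda a<0$, the flow stays in $[0,C_2P]$.

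On this interval, convexity gives $\mathbb Ef(\hat\Sigma_{kk})\ge1-\gamma\lambda_k\ge1/2$ whenever $\lambda_k\le1/(2C_2P)$. By (5), these modes contribute $\gtrsim P^{-\beta}$. ∎
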